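# Where the discrete strategy improvement algorithm becomes hard: entanglement, Kelly-width and feedback vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canavoi, Grädel and Rabinovich observed that Friedmann's exponential examples for the switch-all rule have entanglement at most three. We show that three is the exact threshold. On parity games of entanglement, Kelly-width or DAG-width at most two, the discrete strategy improvement algorithm needs only polynomially many iterations under six rules: switch-all, switch-best, round-robin, least-entered and, in expectation, switch-half and random-edge. If every strongly connected component of an $n$-vertex game can be made acyclic by deleting $k$ vertices, these rules need at most $4^k n^{O(\log(k+2))}$ iterations.

For five of the rules (all but least-entered, and with a suitable order for round-robin) the exponential dependence on $k$ is necessary. Under these rules it is also PSPACE-hard to predict whether a given vertex is ever switched, even on games that simultaneously have entanglement at most three, Kelly-width at most three and pathwidth at most eleven.

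## 1 Introduction

Parity games are played by two players who move a token through a directed graph forever. They are the evaluation games of the modal $\mu$-calculus and underlie many procedures in verification and synthesis. Efficient algorithms have long been known when the game graph has bounded treewidth, entanglement, DAG-width, Kelly-width or cliquewidth; see [4] for references. Recent preprints give polynomial algorithms of very high degree for all parity games; see Comin [5], who builds on work of OpenAI and of Hajiaghayi and Mittal.

None of these results bounds the running time of the *discrete strategy improvement algorithm* of Vöge and Jurdziński [14] under its usual improvement rules. Friedmann [9] proved super-polynomial lower bounds for these rules. Canavoi, Grädel and Rabinovich [4] showed that most of his examples are simple graphs. Those for switch-all, for instance, have entanglement at most 3 and Kelly-width at most 4. Fearnley and Savani [8] proved that on unrestricted graphs it is PSPACE-complete to decide whether switch-all ever uses a given edge.

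Structural upper bounds for strategy improvement are scarce. Polynomial bounds are known for related games in which one player never has two choices that lie on cycles [1], or in which no cycle involves both players [12]. An algorithm for stochastic games with a small feedback vertex set is given in [1], but it uses binary search. On general energy games, the bound for the greedy rule is $O(n2^n)$ [6].

In this paper we ask on which graphs the unmodified algorithm is fast. We prove that six standard rules are polynomial whenever the entanglement, the Kelly-width or the DAG-width is at most two (Theorem 10). We also find a measure that controls the running time at every value. If each strongly connected component has a feedback vertex set of size $k$, then $4^kn^{O(\log(k+2))}$ iterations suffice (Theorem 7). These bounds hold for all priorities and initial strategies, in expectation for the randomised rules. The algorithm is given no decomposition.

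At entanglement and Kelly-width three, five of the six rules can be made to evaluate quantified Boolean formulae, even on graphs of constant pathwidth (Theorem 15). Here round-robin uses an order of our choice, and the randomised rules succeed with high probability. This determines the thresholds for entanglement and Kelly-width. For DAG-width and directed pathwidth one value each remains open.

Our upper bounds use a standard maximum argument for the uniqueness of fixed points, and a halving step in the spirit of Parys [13]. The lower bound adapts Friedmann's binary counter and deceleration lane [9], and the long cycles of Friedmann, Hansen and Zwick [10].

## 2 The strategy improvement algorithm

A parity game $G$ has $n$ vertices $V=V_0\cup V_1$ and edges $E$. Player 0 wins a play if the largest priority seen infinitely often is even. The vertices are linearly ordered by *relevance*, which refines the order of priorities. For a positional strategy $\sigma$ of Player 0, let $G_\sigma$ be the graph in which her vertices keep only the chosen edge.

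Consider a simple path in $G_\sigma$ from $v$ to a vertex $\ell$ that is the most relevant vertex of some cycle of $G_\sigma$. Its *profile* consists of $\ell$, the set of vertices on the path that are more relevant than $\ell$, and the length of the path. Profiles are compared lexicographically.

- Even vertices $\ell$ are better than odd ones. Greater relevance is better among even vertices and worse among odd ones.
- Two sets are compared by the most relevant vertex in their symmetric difference. The set containing it is better exactly if it is even.
- Longer paths are better if $\ell$ is odd, and shorter ones if $\ell$ is even.

The *valuation* of $v$ is its worst profile. An edge $(v,u)$ with $v\in V_0$ is *improving* if $u$ has a strictly better valuation than $\sigma(v)$. A set of vertices is *settled* if no improving edge starts in it.

A *run* is a sequence $\sigma_0,\sigma_1,\dots$ in which iteration $t$ obtains $\sigma_{t+1}$ by switching some vertices to edges that are improving for $\sigma_t$. Valuations never decrease along a run [14]. For convenience we allow iterations that switch nothing. A run is *finished* once $V$ is settled, and it is constant from then on.

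**Rules.** *Switch-all* takes a best improving edge at every vertex that has one. *Switch-best* moves to an optimal strategy of the subgame in which Player 0 has only her current and her improving edges. *Switch-half* switches each unsettled vertex with probability $1/2$, to a best or a uniformly random improving edge. *Random-edge* takes one uniformly random improving edge. *Round-robin* passes through $V_0$ in a fixed cyclic order and takes a best improving edge wherever there is one. *Least-entered* takes an improving edge that has been taken least often, with arbitrary tie-breaking.

**Rounds.** An edge $(v,u)$ of Player 0 is *answered* in a time interval if it is non-improving at some time in the interval, or if an iteration in the interval switches $v$ to a vertex that is at least as good as $u$ at the time of the choice. A *round* is an interval in which all edges of Player 0 are answered. We use two immediate consequences throughout.

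- If the order of the valuations of the successors of $v$ stays the same during a round, then $v$ is settled at its end.
- At the end of a round, the successor chosen at $v$ is at least as good as any successor of $v$ was at its start.

**Lemma 1.** *If every run on $G$ is finished after any $R$ consecutive rounds, then each of the six rules needs $O(R|E|\log|E|)$ iterations, in expectation for the randomised rules.*

*Proof.* Each iteration of switch-all or switch-best is a round, and so is each pass of round-robin. The randomised rules answer a given improving edge with probability at least $1/(2|E|)$ in each iteration, so a round takes $O(|E|\log|E|)$ iterations in expectation.

For least-entered we count in the spirit of Fathi and Tovey [7]. Let $t_c$ be the first iteration that takes an edge already taken $c$ times. At time $t_c$ every improving edge has been taken exactly $c$ times. Such an edge has therefore been taken again by time $t_{c+1}$, or is non-improving then. Thus $[t_c,t_{c+1}]$ is a round, and no edge is taken more than $R$ times. ∎

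**Sink games.** A *sink game* has a vertex $\bot$ without outgoing edges and of weight $0$. The other vertices have weights
$$w(v)=\eta+\alpha(v)(4n)^{i(v)},$$
where the indices $i(v)\in\{1,\dots,n\}$ are distinct, $\alpha(v)\in\{-1,0,1\}$, and $\eta\in\{-1,1\}$ is the same for all vertices. Here $n$ may be any upper bound on the number of vertices.

We consider only *admissible* strategies: in $G_\sigma$ every vertex reaches $\bot$ and every cycle has positive weight. The *value* $\operatorname{val}(v)$ is the least weight of a path from $v$ to $\bot$ in $G_\sigma$. Improving edges, runs and rounds are defined by comparing values. Values never decrease, because $\operatorname{val}_t(v)\le w(v)+\operatorname{val}_t(u)$ holds on every edge $(v,u)$ of $G_{\sigma_{t+1}}$.

**Lemma 2.** *Suppose that every run in every sink game on a subgraph of $G$ is finished after $R$ rounds. Then every run on $G$ is finished after $n^2(R+2)$ rounds.*

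*Proof.* The first components of the valuations change fewer than $n^2$ times in total. Consider a period in which they are constant, and let $X$ be the set of vertices with first component $\ell$.

Make $G[X]$ a sink game with sink $\ell$. Index its vertices by relevance. Give vertices more relevant than $\ell$ the sign $\alpha=1$ if even and $\alpha=-1$ if odd, and give all others $\alpha=0$. Put $\eta=1$ exactly if $\ell$ is odd. Paths in $G_\sigma$ from $X$ to $\ell$ stay in $X$, and the weights of simple paths are ordered as their profiles are.

The most relevant vertex of a cycle in $G_\sigma[X]-\ell$ is better than $\ell$. So either it is even and more relevant than $\ell$, or it is less relevant and $\ell$ is odd. In both cases the cycle has positive weight.

Hence the run restricts to a run in each of these sink games. After $R$ rounds of the period all valuations are constant, and one further round within the period finishes the run. ∎

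## 3 Complexity measures for directed graphs

We recall the measures needed for the upper bounds. For treewidth, directed pathwidth and cliquewidth see [4]. Pathwidth refers to the underlying undirected graph.

**Entanglement** [3]. A robber chooses a starting vertex. In each move the cops either stay idle or move one cop onto the robber's vertex. The robber must then follow an edge to a vertex without a cop, and he wins if he can move forever. The entanglement is the least number of cops that beat him.

**DAG-width** [2]. Here the cops announce an arbitrary new placement. The robber runs along a directed path that avoids the cops who stay in place, and must stop outside the new placement. The DAG-width is the least number of cops that capture him monotonically. It is at most the directed pathwidth plus one.

**Kelly-width.** We use the characterisation by elimination orderings [11]. The Kelly-width is at most $c+1$ exactly if the vertices can be ordered $v_1,\dots,v_n$ so that, for every $j$, the set reachable from $v_j$ in $G[v_1,\dots,v_j]$ has at most $c$ out-neighbours in $G$ outside itself.

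**Feedback number.** This is the least $k$ such that every strongly connected component can be made acyclic by deleting at most $k$ vertices.

**Guarded covers.** A set $W$ is *guarded* if it has at most one out-neighbour outside $W$, called its *guard*. A *guarded cover of width $k$* is a sequence of at most $n$ guarded sets $W_1,W_2,\dots$ with union $V$, together with sets $U_j\subseteq W_j$ of size at most $k$. We require that every cycle of $G[W_j]-U_j$ lies in $W_1\cup\dots\cup W_{j-1}$. Guarded covers restrict to subgraphs.

**Lemma 3.** *A graph of entanglement, DAG-width or Kelly-width at most two has a guarded cover of width one.*

*Proof.* For Kelly-width take the sets from the elimination ordering, with $U_j=\{v_j\}$.

For the other measures, build a sequence of width one greedily, adding at least one new vertex with each set. Suppose that the process stops and leaves some vertices uncovered. Then the following holds, where $h$ may be absent.

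> If an uncovered vertex is reachable from $v$ in $G-h$, then for every $u$ there is a cycle through an uncovered vertex that avoids $h$ and $u$ and is reachable from $v$ in $G-h$.

Otherwise the set reachable from $v$ in $G-h$ would extend the sequence. We show that the robber beats two cops in both games.

In the entanglement game he maintains a cop-free path to a cop-free cycle through an uncovered vertex. While the cops are idle he follows it. If a cop lands on his vertex $u$ and the other is at $h$, he applies the property with $v=u$ and sets out on a simple path to the new cycle.

In the DAG-width game he stays on uncovered vertices. When he is at $v$ and the placement changes, the new placement is contained in a set $\{h,u\}$ such that $h\ne v$ and any stationary cop is at $h$. The property gives him an uncovered vertex to run to. ∎

## 4 Upper bounds

By Lemma 2 it suffices to study sink games. We add $\bot$ to every guarded set, which keeps it guarded.

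### 4.1 Truncated values

For $1\le p\le n+1$, let $w^p(v)=\alpha(v)(4n)^{i(v)}$ if $i(v)\ge p$, and $w^p(v)=0$ otherwise. Put $w^0=w$. Let $\operatorname{val}^p(v)$ be the $w^p$-weight of a shortest path from $v$ to $\bot$.

A strict inequality between two simple paths at level $p$ persists at all lower levels. Hence $\operatorname{val}^p(v)$ is a non-decreasing function of $\operatorname{val}(v)$. It never decreases along a run, and it satisfies the shortest-path equations with weights $w^p$. An edge $(v,u)$ of Player 0 is *$p$-improving* if $\operatorname{val}^p(u)>\operatorname{val}^p(\sigma(v))$.

Fix $p\ge1$. A vertex is *marked* if it is $\bot$ or has $w^p(v)\neq0$. The level sets of $\operatorname{val}^p$ are called *clusters*. Each cluster contains exactly one marked vertex, its *root*. Indeed, a shortest path stays in its cluster up to and including its first marked vertex. Moreover, $\operatorname{val}^p(v)$ determines the set of marked vertices on every shortest path from $v$. Two marked vertices in one cluster would therefore each lie on all shortest paths from the other, which is impossible because these paths are simple.

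The first lemma says that a few roots can determine all truncated values.

**Lemma 4.** *Let $t<t'$ and $p\ge 1$. Let $Y$ be a set of vertices, and $H\subseteq Y$ a set of unmarked vertices, such that all successors of $Y\setminus H$ lie in $Y$. Assume:*

1. *at time $t$, no $p$-improving edge starts in $Y\setminus H$;*
2. *every vertex of $H$ has the same root at times $t$ and $t'$, and this root lies in $Y$;*
3. *at time $t$, every cycle in $Y\setminus H$ that consists of unmarked vertices of one cluster is settled.*

*Then $\operatorname{val}^p_t=\operatorname{val}^p_{t'}$ on $Y$.*

*Proof.* Write $x=\operatorname{val}^p_t$ and $x'=\operatorname{val}^p_{t'}$, so that $x\le x'$. Suppose that the maximum of $x'-x$ on $Y$ is positive, and let $S\subseteq Y$ be the set where it is attained. Then $\bot\notin S$.

For $v\in S$ define $\nu(v)\in Y$ as follows. If $v\in H$, it is the root of $v$. If $v\in V_0\setminus H$, it is $\sigma_{t'}(v)$. If $v\in V_1\setminus H$, it is a successor of least value at time $t$. By assumptions 1 and 2, in all three cases
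$$x(v)\ge w^p(v)+x(\nu(v)),\qquad x'(v)\le w^p(v)+x'(\nu(v)).$$
Thus $\nu(v)\in S$, and both inequalities are equalities.

Take a cycle $C$ of the map $\nu$. Its $w^p$-weight is zero. Distinct powers of $4n$ cannot cancel, so $C$ contains no marked vertex, and hence no vertex of $H$. It is therefore a cycle of $G_{\sigma_{t'}}$, and $w(C)>0$.

On the other hand, $x$ is constant on $C$, so $C$ is settled at time $t$ by assumption 3. This gives $\operatorname{val}_t(v)\ge w(v)+\operatorname{val}_t(\nu(v))$ along $C$, whence $w(C)\le0$, a contradiction. ∎

Now let $W$ be a guarded set with guard $h$, and put $Y=W\cup\{h\}$. If there is no guard, put $Y=W$. We call $W$ *anchored* at level $p$ if it has a guard, the guard is unmarked, and its root lies in $W$. The next lemma says that otherwise the clusters evolve independently of one another.

**Lemma 5.** *Suppose that $\operatorname{val}^p$ is constant on $Y$ during an interval $I$, where $p\ge1$.*

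*(a) If $I$ contains a round, then no $p$-improving edge starts in $W$ during $I$.*

*(b) Suppose that $W$ is not anchored, and let $X$ be a level set of $\operatorname{val}^p$ on $Y$. Then there is $r\in X$ with $X\setminus\{r\}\subseteq W$ such that, during $I$, the run restricts to a run in the sink game $G[X]$ with sink $r$. The values in that game are $\operatorname{val}-\operatorname{val}(r)$. If $X$ contains a marked vertex, it is $r$.*

*Proof.* (a) For $v\in W\cap V_0$, the number $\operatorname{val}^p(\sigma(v))=\operatorname{val}^p(v)-w^p(v)$ is constant. A $p$-improving edge at $v$ would therefore never be answered.

(b) A shortest path from $X$ stays in $X$ until it meets a marked vertex or $h$. If $X$ contains a marked vertex $r$, then $h\notin X\setminus\{r\}$ because $W$ is not anchored. Otherwise take $r=h$. In either case every shortest path from $X$ reaches $r$ inside $X$, and $\sigma$ maps $V_0\cap X\setminus\{r\}$ into $X$. The claim follows. Rounds restrict to rounds, since comparisons inside $X$ are unchanged. ∎

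If $\operatorname{val}$ changes on $Y$ during an interval, the *level* of the interval is the least $p\ge1$ for which $\operatorname{val}^p$ is constant on $Y$. Given $\operatorname{val}^p(v)$, there are at most two possibilities for $\operatorname{val}^{p-1}(v)$ if $p\ge2$, and at most $n$ if $p=1$. Since values never decrease, summing over all vertices and levels gives a counting principle.

> $(\ast)$ Consider intervals without common iterations, in each of which $\operatorname{val}$ changes on $Y$. If for every $p$ the intervals of level $p$ show at most $S$ different vectors $\operatorname{val}^p|_Y$, then there are at most $2n^2S$ intervals.

### 4.2 Feedback vertex sets

Put $T(0)=n$ and $T(k)=2^{k+2}n^3\,T(\lfloor k/2\rfloor)$ for $k\ge1$. Then
$$T(k)\le 4^k\, n\,(4n^3)^{\lceil\log_2(k+1)\rceil}.$$

**Lemma 6.** *Let $U$ be a set of at most $k$ vertices in a sink game. If every cycle avoiding $U$ is settled throughout $T(k)$ consecutive rounds, then the run is finished at their end.*

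*Proof.* We use induction on $k$. For $k=0$, order the strongly connected components so that edges between components lead to earlier ones. Once the first $j-1$ components are settled, they stay settled and keep their values. The $j$-th component is either settled throughout, or is a single vertex without a loop, which is settled one round later.

For $k\ge1$, divide the run into blocks of $T(\lfloor k/2\rfloor)$ rounds, and take $W=Y=V$. Consider a block at whose end the run is not finished. The values change in this block; let $p$ be its level. The clusters and their roots are fixed during the block.

Call a cluster *large* if more than $k/2$ of its unmarked vertices belong to $U$. There is at most one large cluster. Let $H$ be the set of its unmarked vertices in $U$, and let $r$ be its root. If no cluster is large, put $H=\emptyset$ and $r=\bot$.

By Lemma 5(b), the induction hypothesis applies to the sink game on each cluster that is not large. Together with Lemma 5(a), it shows that the unmarked vertices of those clusters are settled at the end of the block. A cycle of unmarked vertices in the large cluster that avoids $H$ also avoids $U$, so it is settled as well.

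Lemma 4, applied at the ends of two blocks, now shows that blocks with the same triple $(p,H,r)$ have the same vector $\operatorname{val}^p$. By $(\ast)$ with $S=2^kn$, at most $2^{k+1}n^3$ blocks end unfinished. ∎

**Theorem 7.** *On a parity game with $n$ vertices and feedback number $k$, every run is finished after $n^2(nT(k)+2)$ rounds. Each of the six rules needs at most $4^kn^{O(\log(k+2))}$ iterations, in expectation for the randomised rules.*

*Proof.* In a sink game on a subgraph, order the components as in the preceding proof. Once the first $j-1$ are settled, they stay settled, and Lemma 6 applies to the union of the first $j$. Hence $nT(k)$ rounds suffice. Now use Lemmas 2 and 1. ∎

### 4.3 Graphs of width two

Graphs of entanglement two can have an arbitrarily large feedback number, and the sets of a guarded cover can be deeply nested. Paying a polynomial factor for each level of nesting would be too expensive. We instead bound, over the entire run, how often each set causes delay.

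**Lemma 8.** *In any run, a guarded set $W$ changes from settled to unsettled at most $2n^3$ times.*

*Proof.* Suppose that this happens in iteration $t$. No vertex of $W$ is switched in it, so the values must change on $Y=W\cup\{h\}$. Let $p$ be the level of $[t,t+1]$.

If $W$ were not anchored, Lemma 5(b) would show that the differences of values within each level set are unchanged. No comparison between vertices of $Y$ would change, and $W$ would remain settled. Thus $h$ is unmarked and has a root $r\in W$.

Since $W$ is settled at time $t$, Lemma 4 applies with $H=\{h\}$. It shows that any later such iteration with the same pair $(p,r)$ has the same vector $\operatorname{val}^p|_Y$. Apply $(\ast)$ with $S=n$. ∎

**Lemma 9.** *Let $W$ be guarded, and let $U\subseteq W$ have size at most $k$. Divide a run into blocks of $T(k)+1$ rounds. There are at most $2n^{k+3}$ blocks throughout which all cycles of $G[W]-U$ are settled, and at whose end $W$ is unsettled.*

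*Proof.* The values change on $Y$ in such a block, since otherwise one round would settle $W$. Let $p$ be its level.

Suppose that $W$ is not anchored. By Lemmas 5(b) and 6, the runs on all level sets are finished after $T(k)$ rounds. During the last round no comparison between vertices of $Y$ changes, so $W$ is settled at its end, a contradiction.

Hence $W$ is anchored, and every vertex of $Y$ has its root in $Y$. Let $H$ be the set of unmarked vertices in $U\cup\{h\}$. At the end of the block, assumption 1 of Lemma 4 holds by Lemma 5(a), and assumption 3 holds by hypothesis. So $p$ and the roots of the vertices in $H$ determine $\operatorname{val}^p|_Y$. Apply $(\ast)$ with $S=n^{k+1}$. ∎

**Theorem 10.** *On a parity game with a guarded cover of width $k$, every run is finished after $O(n^{k+6}\,T(k))$ rounds. In particular, $O(n^{11})$ rounds suffice if the entanglement, the DAG-width or the Kelly-width is at most two. On these games all six rules need polynomially many iterations, in expectation for the randomised rules.*

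*Proof.* Consider a sink game on a subgraph, and divide the run into blocks of $T(k)+1$ rounds. By Lemma 8, there are $O(n^4)$ blocks in which some set $W_j$ of the cover changes between settled and unsettled.

Take any other block in which the run is not finished, and let $W_j$ be the first unsettled set. All earlier sets are settled throughout the block, and hence so are all cycles of $G[W_j]-U_j$. By Lemma 9 there are at most $2n^{k+3}$ such blocks for each $j$.

This gives $O(n^{k+4})$ blocks in total. Lemmas 1–3 and $T(1)=8n^4$ complete the proof. ∎

If deleting one vertex $h$ leaves a graph of feedback number $k\ge1$, then there is a guarded cover of width $k$: add the components of $G-h$ one at a time, and finally add $h$. Thus one global vertex cannot do the work of the two global vertices $r$ and $s$ in Friedmann's switch-all example.

## 5 Counterexamples of entanglement three

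Let $\Phi=\exists b_d\forall b_{d-1}\cdots\exists b_2\forall b_1\,\varphi$, where $d$ is even and $\varphi$ is a non-empty disjunction of non-empty conjunctions of literals. Deciding such formulae is PSPACE-complete. We describe a simple procedure that evaluates $\Phi$, and then a game that executes it.

### 5.1 Evaluating the formula

The procedure works with *latches*. Each has a rank and possibly some input latches.

- Each occurrence of $b_i$ in $\varphi$ has a *copy*, of rank $i$ and without inputs.
- Each negative occurrence also has a *negation*, of rank 0, whose input is that copy.
- Each conjunction has a latch of rank 0. Its inputs are the copies of its positive literals and the negations of its negative literals.
- The latch $Q_0$ has rank 0 and all conjunction latches as inputs. For $1\le i\le d$, the latch $Q_i$ has rank $i$ and input $Q_{i-1}$.
- For $1\le i\le d+1$, the *counter latch* $B_i$ has rank $i$ and no inputs.

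List the latches as $L_1,\dots,L_m$. First come the negations, the conjunction latches and $Q_0$. Then, for $i=1,\dots,d$, come the copies of $b_i$, $Q_i$ and $B_i$. The last latch is $B_{d+1}$.

A *sweep* modifies a set $X$ of latches by visiting $L_1,L_2,\dots$ in order. A visited latch outside $X$ is *blocked* if it has inputs and all of them are in $X$. Otherwise it is added to $X$. As soon as some $B_i$ is added, the sweep removes all latches of rank less than $i$ and ends.

Put $X_0=\emptyset$. For $b<2^d$, let $X_{b+1}$ be the result of sweeping $X_b$. Write $b=\sum_i b_i2^{i-1}$.

**Lemma 11.** *We have $B_i\in X_b$ if and only if $b_i=1$. The latch $Q_d$ is added in one of the $2^d$ sweeps if and only if $\Phi$ is true.*

*Proof.* The counter latches perform binary increments. By induction on $b$, the copies of $b_i$ also belong to $X_b$ exactly if $b_i=1$. No latch of rank 0 belongs to $X_b$, so the sweep adds $Q_0$ exactly if $\varphi(b)$ holds.

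Put $\psi_0=\varphi$ and $\psi_i=\exists b_i\neg\psi_{i-1}$, so that $\psi_d$ is equivalent to $\Phi$. We claim that in a sweep with $b_1=\dots=b_i=1$, the latch $Q_i$ is in $X$ after its visit exactly if $\psi_i(b_{i+1},\dots,b_d)$ holds. We have seen this for $i=0$.

For $i\ge1$, the latch $Q_i$ has been visited exactly twice since the last removal of rank $i$, or since the start. At these visits $b_i$ was 0 and 1, all lower bits were 1, and the higher bits were as now. It was added exactly if $Q_{i-1}$ was absent at one of them. The claim follows by induction, and $i=d$ gives the lemma. ∎

### 5.2 The game

Fix an integer $K\ge1$, and put
$$D=K(d+10),\qquad \Lambda=11KD,\qquad P=\Lambda+3,\qquad M=(m+1)P+1.$$

A *line* with *input* $u$ and *side* $v$ is a sequence $p_1,p_2,\dots$ of vertices of Player 0. The successors of $p_j$ are $v$ and $p_{j-1}$, where $p_0=u$. We call the latter choice *forward*.

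All vertices of Player 0 in the game $G(\Phi,K)$ belong to the following lines. Here $L$ ranges over the latches and $1\le i\le d+1$.

| Line | Length | Input | Side |
|---|---|---|---|
| the two lines of $L$ | $\Lambda$ | $e_L$ | $x_L$ and $y_L$, respectively |
| the lane | $MD$ | $\theta$ | $s$ |
| slow line $i$, with last vertex $g_i$ | $D$ | $f_i$ | $g_{i+1}$ |
| $s_i$ | 1 | $f_i$ | $s_{i+1}$ |
| $c_L$, if $L$ has inputs | 1 | $a_L$ | $u_L$ |
| $q$ | 1 | $a_*$ | $s$ |

We write $s=s_1$, $z=g_1$ and $s_{d+2}=g_{d+2}=\bot$. If $L$ has no inputs, $c_L$ denotes $u_L$. The vertices of Player 1 are as follows.

| Vertex | Successors | Name of weight |
|---|---|---|
| $e_L$, the *head* of $L$ | $h_L$ and the last vertices of the two lines of $L$ | |
| $h_L$ | $g_{i+1}$ if $L=B_i$, otherwise $z$ | $+H_L$ |
| $x_L$ | $x,\ c_L$ | |
| $y_L$ | $y,\ c_L$ | |
| $u_L$ | $s$ | $+C_L$ |
| $a_L$, if $L$ has inputs | the heads of the inputs of $L$ | $-A_L$ |
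| $f_i$ | $e_{B_i}$ | $-F_i$ |
| $o_r$, for $1\le r\le M$ | vertex number $rD$ of the lane | $+\delta_r$ |
| $x$ | all $o_r$ with $r$ odd | |
| $y$ | all $o_r$ with $r$ even | |
| $\theta$ | $z$ | $+\Theta$ |
| $a_*$ | $e_{Q_d},\ h_*$ | $-A_*$ |
| $h_*$ | $\bot$ | $+H_*$ |
| $\bot$ | $\bot$ | |

Priorities are distinct, and $\bot$ has the least priority, 1. Any other vertex of priority $\pi$ is given the weight $(-10)^\pi$, so the signs in the table prescribe parities. The priorities increase in the following order.

1. The *light* vertices, all odd: the vertices of lines, all $x_L$ and $y_L$, and $x,y$.
2. The heads, all even.
3. The vertices $o_1,\dots,o_M$, with $u_{L_j}$ inserted between $o_{jP+1}$ and $o_{jP+2}$.
4. The vertex $\theta$, then all $a_L$ and $a_*$, then all $h_L$ of rank 0.
5. For $i=1,\dots,d+1$: first $f_i$, then $h_{B_i}$, then the other $h_L$ of rank $i$. The vertex $h_*$ is inserted just before $f_{d+1}$.

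Vertices in groups 3–5 are *heavy*. We abbreviate $H_i=H_{B_i}$. The game has $N=O(md^2K^3)$ vertices. In the initial strategy every vertex of Player 0 chooses its side.

**Lemma 12.** *The graph of $G(\Phi,K)$ has entanglement, Kelly-width and directed pathwidth at most 3, DAG-width at most 4, pathwidth at most 11, cliquewidth at most 13, and feedback number at most $d+1$.*

*Proof.* Every cycle other than the loop at $\bot$ contains a head. In $G-\{s,z\}$, the components containing cycles are $\{\bot\}$ and, for each latch, its head together with its two lines. Only the heads of counter latches are reachable from $s$ or $z$. This gives the feedback number.

The next two strategies are as in [4]. In the entanglement game, two cops occupy $s$ and $z$ permanently when the robber visits them, and the third follows him to every head and to $\bot$. In an infinite play he would eventually stay in one component of $G-\{s,z\}$ and return to its occupied head or to $\bot$, which is impossible. For directed pathwidth, keep cops on $s$ and $z$ and clear the remaining components in topological order, with a third cop on the head and a fourth walking along the lines. The bound on DAG-width follows.

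For Kelly-width, first list the lines of all latches, each starting from $p_1$. The reachable sets have only a head and a side as out-neighbours. Then list the other vertices of $G-\{s,z\}$ in reverse topological order of their components. Their reachable sets have out-neighbours only in $\{s,z\}$. End with $s$ and $z$.

For pathwidth, put $s,z,x,y$ in every bag. A latch $L$ is covered by the bag $\{a_L,c_L\}$, then the bags $\{e_L,c_L,x_L,p_j,p_{j+1}\}$ along one line, the analogous bags along the other, and finally $\{e_L,c_L,u_L,h_L\}$.

The non-counter latches form a tree under the input relation, with root $Q_d$. Treat them in post-order. Keep each $a_L$, and likewise $a_*$, from the bags of its first input until its last use. At most three such vertices are kept at once. Continue with $\{a_*,q,h_*,\bot\}$.

For $i=d+1,\dots,1$, treat $B_i$ while keeping $g_{i+1}$ and $s_{i+1}$. Then use $\{e_{B_i},f_i,g_{i+1},s_{i+1},s_i\}$, and walk along slow line $i$ keeping $f_i,g_{i+1},s_i$. Finally walk along the lane with $\theta$ and the current $o_r$. No bag exceeds $4+5+3=12$ vertices.

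One colour for each vertex in the current bag, and one for finished vertices, gives the cliquewidth. ∎

### 5.3 The run

Under every strategy each vertex reaches $\bot$, since Player 1 can always move from $e_L$ to $h_L$. Under the initial strategy the only cycle is the loop at $\bot$.

Suppose that all other cycles of $G_\sigma$ are even. Then all valuations have first component $\bot$, and they are ordered as the least path weights $\operatorname{val}(v)$ are. After improving switches every such cycle has non-negative weight, and is therefore again even. So we may work with $\operatorname{val}$ throughout.

Let $\langle v\rangle$ be the total weight of the heavy vertices on a shortest path from $v$. As in Section 4.1, it never decreases and satisfies the shortest-path equations. Let $\varepsilon$ be the total absolute weight of the light vertices. Each weight exceeds nine times the sum of all smaller ones, in absolute value. Consequently $w(e_L)>2\varepsilon$, and
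$$\langle u\rangle>\langle v\rangle\quad\text{implies}\quad \operatorname{val}(u)>\operatorname{val}(v)+\varepsilon.$$
Each inequality between sums of heavy weights below is decided by the largest weight that does not cancel.

A *cascade* of length $j$ is a sequence $v_1,\dots,v_j$ of vertices of Player 0, with edges $(v_{i+1},v_i)$, that are switched in this order in strictly increasing iterations. A run is *$K$-paced* if it begins with $2^{d+1}DM$ consecutive rounds none of which contains a cascade longer than $K$.

Fix such a run. From now on, rounds are the rounds of this division. An interval *spans* a round if they share an iteration.

The *front* of a line is the largest $j$ such that $p_1,\dots,p_j$ all choose forward. The line is *through* if all its vertices choose forward, and *clear* if none does. Its *age* is the number of rounds spanned since it was last clear.

**Lemma 13.** *Consider a line with input $u$ and side $v$.*

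*(a) We have $\langle p_j\rangle=\langle u\rangle$ up to the front and $\langle p_j\rangle=\langle v\rangle$ beyond it. Only the first vertex beyond the front can be switched forward.*

*(b) The front is at most $K$ times the age.*

*(c) While $\langle u\rangle<\langle v\rangle$, no vertex is switched forward, and one round clears the line.*

*(d) While $\operatorname{val}(u)>\operatorname{val}(v)+\varepsilon$, the front does not decrease, and it grows in every round until the line is through.*

*Proof.* From a vertex beyond the front, the strategy leads to $v$ through light vertices, so its value is less than $\operatorname{val}(v)$. From the other vertices it leads to $u$. This proves (a).

If $p_j$ chooses forward, then $p_{j-1}$ already did when $p_j$ was last switched. Going backwards gives a cascade $p_1,\dots,p_j$ since the line was last clear, which proves (b).

In (c) every vertex strictly prefers the side. In (d) the vertices up to the front, and the first one beyond it, strictly prefer to go forward. ∎

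A latch is *closed* if both its lines are through. We always have $\langle e_L\rangle\le\langle h_L\rangle$, with equality if $L$ is closed. If $L$ is not closed, then $\langle e_L\rangle\le\max(\langle x_L\rangle,\langle y_L\rangle)$. Moreover,
$$\langle z\rangle\le\langle s\rangle\quad\text{implies}\quad \langle x_L\rangle,\langle y_L\rangle<\langle s\rangle+2\Theta. \tag{1}$$

The idea is as follows. As the lane advances, $x$ and $y$ overtake each other and clear the two lines of each latch in turn. The vertex $c_L$ can cut off this alternation, and then $L$ closes. When a counter latch closes, $s$ rises well before $z$ does, which resets the lane and the latches of smaller rank.

Put $Z_j(b)=\sum_{l\ge j}b_l(H_l-F_l)$. The run is *ready for $b$* if the following hold.

- (R1) The line $s_j$ is through if $b_j=1$ and clear otherwise. The same holds for slow line $j$, except possibly when $b\neq 0$ and $j$ is below its lowest set bit.
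- (R2) The lane is clear, and $\langle c_L\rangle\ge Z_1(b)+C_L$ for all $L$.
- (R3) Every $L\in X_b$ is closed and has $\langle h_L\rangle>Z_1(b)+2\Theta$.
- (R4) The lines of all other latches have age at most $6D$.

Initially the run is ready for 0.

**Lemma 14.** *If the run is ready for $b<2^d$, then it is ready for $b+1$ after an interval spanning at most $2DM$ rounds. During this interval $\langle z\rangle\le\langle s\rangle$, and a latch outside $X_b$ closes exactly if the sweep adds it. If the sweep adds $Q_d$, then $q$ chooses $a_*$ at some time.*

*Proof.* Let $i$ be the lowest unset bit of $b$. Write $Z_j=Z_j(b)$, $Z=Z_1$ and $Z'=Z_1(b+1)=Z_{i+1}+H_i-F_i$.

Until $B_i$ closes, *tick $r$* is the period in which the front of the lane lies in $[(r-1)D,rD)$. *Slot $j$* consists of ticks $jP+1,\dots,(j+1)P$. Slot 0 is idle, and slot $j\ge1$ belongs to $L_j$. The *carry* is the period from the closing of $B_i$ until slow line $i$ is through.

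Call a latch outside $X_b$ *waiting* if its slot has not begun or if the sweep does not add it. We prove by induction on time, along with the description below, that the lines of waiting latches have age at most $10D$. Age grows by at most one per iteration, and $\Lambda>K(10D+1)$. So by Lemma 13(b) we may assume at each time that none of these lines is through.

*The counter before the carry.* Conditions (R1) and (R3) give $\langle s_j\rangle=Z_j$ for all $j$, and $\langle g_j\rangle=Z_j$ for all $j$ not excepted in (R1). If $b_j=1$, then $\langle f_j\rangle=Z_j>Z_{j+1}$. If $b_j=0$, then $B_j$ is not closed, so
$$\langle f_j\rangle\le\langle u_{B_j}\rangle-F_j<Z+\Theta-F_j<Z_{j+1}.$$
Thus (R1) persists, and the excepted slow lines are cleared from the top down, one in each round. It follows that $\langle z\rangle\le Z$, with equality after $d$ rounds. By (1) and Lemma 13(d), every closed latch with $\langle h_L\rangle>Z+2\Theta$ stays closed.

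*Ticks.* A shortest path from $s$ avoids $\theta$, so $\langle\theta\rangle\ne Z$. The lane stays clear until $\langle\theta\rangle>Z$, which happens within $d$ rounds. From then on its front grows by at most one per iteration and at least one per round. Each tick therefore spans at most $2D$ rounds. A completed tick contains a cascade of length $D-1$, and hence at least $d+7$ whole rounds.

In particular, by the end of tick 1 all slow lines are as in (R1), without exception, and $\langle z\rangle=Z$. In tick $r$, the numbers $\langle x\rangle$ and $\langle y\rangle$ are $Z+\delta_r$ and $Z+\delta_{r+1}$, in an order that alternates with $r$.

*Waiting latches.* Suppose that $L$ is waiting and that $\langle c_L\rangle\ge Z+\delta_{r+1}$ throughout tick $r$. Its sides have the same heavy values as $x$ and $y$. Neither line is through, so $\langle e_L\rangle\le Z+\delta_r$. By Lemma 13(c), the line with the higher side is clear at the end of the tick.

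By (R2) and $C_{L_j}>\delta_{jP+1}$, this applies to $L_j$ in all ticks before its slot. We show next that it continues to apply to blocked latches. Consequently the lines of waiting latches have age at most $10D$ during the first two ticks, and at most $4D$ from then until the carry.

*Slots.* We show by induction on $j$ that a latch $L=L_j$ added by the sweep closes before the last tick of its slot. By the induction hypothesis, the latches closed during the last tick of slot $j-1$ are exactly those in $X$ when the sweep reaches $L$.

Suppose first that $L$ is blocked. During that tick each input $L'$ has $\langle e_{L'}\rangle=Z+H_{L'}$, so $\langle a_L\rangle>Z+\Theta$. The tick contains a round. Hence $\langle c_L\rangle>Z+\Theta$ from its end onwards, as required above.

Suppose now that the sweep adds $L$. If $L$ has inputs, one of them is waiting throughout slot $j$, and (1) gives $\langle a_L\rangle<Z$. In any case $\langle c_L\rangle=Z+C_L$ in this slot. From tick $jP+2$ on, this is less than both $\langle x\rangle$ and $\langle y\rangle$, so the shortest paths from $x_L$ and $y_L$ continue to $c_L$.

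A simple path from $e_L$ leaves the latch through $x_L$, $y_L$ or $h_L$, and $\langle h_L\rangle>Z+2\Theta$. Therefore
$$\operatorname{val}(e_L)\ \ge\ w(e_L)-\varepsilon+\operatorname{val}(c_L)\ >\ \max\bigl(\operatorname{val}(x_L),\operatorname{val}(y_L)\bigr)+\varepsilon.$$
By Lemma 13(d), both lines are through within $\Lambda$ rounds, and so by the end of tick $jP+\Lambda+1$. This is before the last tick of the slot, and $L$ stays closed until the carry.

If $L=Q_d$, then $\langle a_*\rangle=Z+H_L-A_*>\langle s\rangle$ throughout that last tick, so $q$ chooses $a_*$ at its end. If $L=B_i$, its closing starts the carry.

*The carry.* At its start, slow line $i$ is clear. We claim that until this line is through, all other slow lines and all $s_j$ with $j>i$ stay unchanged, and closed latches of rank at least $i$ stay closed.

While this holds, $\langle g_j\rangle=Z_j$ for $j\ge i$, and $\langle f_i\rangle=Z'$. For $j<i$, the number $\langle e_{B_j}\rangle$ cannot decrease and is bounded by $\langle g_{j+1}\rangle+H_j$. Downward induction gives $\langle f_j\rangle=\langle g_j\rangle=Z_j<Z'$, even if $B_j$ has ceased to be closed. Thus
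$$\langle z\rangle=Z\le\langle s\rangle\le Z'.$$
For $j>i$ with $b_j=0$, we still have $\langle f_j\rangle<Z'+\Theta-F_j<Z_{j+1}$. Every closed latch of rank at least $i$ has $\langle h_L\rangle>Z'+2\Theta$. For $L=B_j$ the deciding weight is $F_j$, and otherwise it is $H_L$. By (1) and Lemma 13, the claim persists.

Slow line $i$ advances in every round. So the carry spans at most $2D$ rounds, and the lines of waiting latches keep age at most $6D$. As with a tick, the carry contains at least $d+7$ whole rounds before its last iteration.

In the first $i$ of these rounds, $s_i$ becomes through and $s_{i-1},\dots,s_1$ become clear in turn. Then $\langle s\rangle=Z'>\langle\theta\rangle$. The next round clears the lane and gives $\langle c_L\rangle\ge Z'+C_L$ for all $L$. Both sides of every latch now have heavy value greater than $Z'$. A latch of rank less than $i$ has $\langle e_L\rangle\le Z+H_L<Z'$, so one further round clears its lines.

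This takes $i+2\le d+3$ rounds, and these lines keep their states until the carry ends. The run is then ready for $b+1$. There were at most $M-1$ ticks and one carry. ∎

### 5.4 The individual rules

**Theorem 15.** *From $\Phi$ one can compute in polynomial time a parity game satisfying the bounds of Lemma 12, an initial strategy, an order for round-robin and a vertex $q$ with the following property. Under switch-all, switch-best and round-robin, the algorithm makes at least $2^d$ iterations, and it switches $q$ if and only if $\Phi$ is true. Under switch-half and random-edge, the same holds with probability at least $1-2^{-d}$.*

*Proof.* By repeating conjunctions in $\varphi$ we may assume that $m$ exceeds a suitable absolute constant. Take $G(\Phi,K)$ with $K=100m$.

By Lemma 14, a $K$-paced run becomes ready for $0,1,\dots,2^d$ in turn. If $\Phi$ is true, Lemmas 11 and 14 show that $q$ is switched. If $\Phi$ is false, then $Q_d$ does not close during these sweeps, and (1) gives $\langle a_*\rangle<\langle s\rangle$. Afterwards
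$$\langle s\rangle\ge H_{d+1}-F_{d+1}>H_*>\langle a_*\rangle$$
holds forever. So $q$ is never switched. It remains to show that the five rules produce $K$-paced runs.

For switch-all and switch-best, single iterations are rounds. For round-robin, note that $G[V_0]$ is acyclic, and order $V_0$ so that each vertex precedes its successors. A pass is then a round without a cascade of length two.

Under switch-half and random-edge, all unsettled vertices have the same conditional probability $\rho_t\ge1/N$ of being switched in iteration $t$. This uses that every vertex of Player 0 has two successors. Cut the run into blocks, ending a block when the sum of its $\rho_t$ reaches $5m$ or the run finishes. After the finish, idle iterations serve as rounds.

For a fixed vertex, multiply $\exp(\sum\rho_t)$ by the indicator that it has stayed unsettled and unswitched since the block began. This is a supermartingale, because $(1-\rho)e^\rho\le1$. So a block fails to be a round with probability at most $Ne^{-5m}$.

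There are at most $N2^K$ candidates for a cascade of length $K+1$. For a fixed candidate, let $J$ be the length of its longest initial part completed in the block so far. In iteration $t$ it grows by at most one, and does so with probability at most $\rho_t$. Hence $\exp(J-2\sum\rho_t)$ is a supermartingale. The probability that some candidate is completed is at most
$$N\,2^K e^{2(5m+1)-K-1}\le Ne^{-5m}.$$

The run therefore fails to be $K$-paced with probability at most $2^{d+2}DMNe^{-5m}$. Since $d<m$ and $DMN$ is polynomial in $m$, this is at most $2^{-d}$. ∎

For the three deterministic rules the run can be simulated in polynomial space, so the prediction problem is PSPACE-complete. For the two randomised rules it is PSPACE-hard to distinguish switching probability close to 1 from switching probability close to 0. Taking $\varphi$ of constant size gives a counterpart to Theorem 7.

**Corollary 16.** *For every odd $k\ge3$ there is a parity game with $k^{O(1)}$ vertices and feedback number at most $k$ on which these five rules need at least $2^{k-1}$ iterations from a suitable initial strategy. Here round-robin uses a suitable order, and the bound for the randomised rules holds with probability at least $1-2^{1-k}$.*

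Table 1 collects the results. DAG-width three and directed pathwidth two remain open, as does the question whether the factor $n^{O(\log(k+2))}$ in Theorem 7 can be replaced by a fixed polynomial. The hardness result does not cover least-entered, and none of our results covers random-facet or snare memorisation.

| Measure | Polynomial (six rules) | PSPACE-hard (five rules) | Bound in [4] for Friedmann's switch-all graphs |
|---|---|---|---|
| entanglement | $\le2$ | 3 | 3 |
| Kelly-width | $\le2$ | 3 | 4 |
| DAG-width | $\le2$ | 4 | 4 |
| directed pathwidth | $\le1$ | 3 | 3 |
| treewidth | – | 11 | $\infty$ |
| cliquewidth | – | 13 | 10 |
| feedback number | every constant | – | – |

*Table 1: Bounds under which the algorithm is fast, and bounds under which it is hard to predict.*

## References

1. D. Auger, P. Coucheney, Y. Strozecki. Finding optimal strategies of almost acyclic simple stochastic games. arXiv:1402.0471, 2014.
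2. D. Berwanger, A. Dawar, P. Hunter, S. Kreutzer, J. Obdržálek. The DAG-width of directed graphs. *J. Combin. Theory Ser. B* 102, 2012.
3. D. Berwanger, E. Grädel. Entanglement – a measure for the complexity of directed graphs with applications to logic and games. LPAR 2004.
4. F. Canavoi, E. Grädel, R. Rabinovich. The discrete strategy improvement algorithm for parity games and complexity measures for directed graphs. GandALF 2012, arXiv:1210.2459.
5. C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.
6. D. Dorfman, H. Kaplan, U. Zwick. Improved bounds for strategy improvement algorithms for energy games. ESA 2026.
7. Y. Fathi, C. Tovey. Affirmative action algorithms. *Math. Programming* 34, 1986.
8. J. Fearnley, R. Savani. The complexity of all-switches strategy improvement. arXiv:1507.04500, 2015.
9. O. Friedmann. *Exponential Lower Bounds for Solving Infinitary Payoff Games and Linear Programs.* PhD thesis, LMU Munich, 2011.
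10. O. Friedmann, T. D. Hansen, U. Zwick. Subexponential lower bounds for randomized pivoting rules for the simplex algorithm. STOC 2011.
11. P. Hunter, S. Kreutzer. Digraph measures: Kelly decompositions, games, and orderings. *Theoret. Comput. Sci.* 399, 2008.
12. S. Mei, C. Sun, Y. Ye. The simple strategy-iteration method is strongly polynomial for the turn-based deterministic forward game. arXiv:2606.29568, 2026.
13. P. Parys. Parity games: Zielonka's algorithm in quasi-polynomial time. MFCS 2019.
14. J. Vöge, M. Jurdziński. A discrete strategy improvement algorithm for solving parity games. CAV 2000.
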